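# Minimax Rates for Model-based Offline Imitation Learning with Non-expert Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-expert transitions can reduce the compounding error of Behavioral Cloning (BC) by providing a model in which to match the expert's distribution. Existing guarantees for this approach add the full error of the model to the sampling error of the demonstrations. Must the learner pay for all of that model error? We show that it need not. We give a model-based algorithm whose leading error terms involve the size of the model class only through the *product* of the cloning error and the model error. It needs coverage of the expert alone, and it does not know the behavior policy or the coverage coefficient. We prove matching lower bounds for deterministic and for general experts. When the model class is at least as large as the policy class, they determine the minimax error, up to universal constants, jointly in the horizon, the coverage, both sample sizes and both class sizes.

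## 1 Introduction

In imitation learning (IL), an agent must perform as well as an expert on a reward that it never observes. BC does this by supervised learning, and its mistakes can compound over the horizon [10, 11]. Adversarial IL limits the compounding by matching visitation distributions, which requires access to the dynamics [12]. When interaction is impossible, logged non-expert transitions can stand in for that access.

Park and Yang [1] analysed this idea with $M$ expert samples, $N$ behavior samples, a policy class $\Pi$, a model class $\mathbb T$ and effective horizon $H$. Write $\ell_\Pi$ and $\ell_{\mathbb T}$ for the log-cardinalities of the classes. With a maximum likelihood model, their main theorem gives suboptimality of order

$$H\sqrt{\frac{\ell_\Pi+\ell_{\mathbb T}}{M}}+H^2C\sqrt{\frac{\ell_{\mathbb T}}{N}},\tag{1}$$

where $C$ measures coverage of every policy. Chang et al. [2] need only coverage of the expert, whose coefficient we call $C_*$. In offline reinforcement learning (RL) with a known reward, the sharpest worst-case model term we know for general classes corresponds to $H^{3/2}\sqrt{C_*\ell_{\mathbb T}/N}$ [4].

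All of these bounds charge for the model along the expert's whole trajectory. Yet an imitator needs the model only to choose among policies that the demonstrations have not already ruled out. *How much non-expert data does that choice require?*

Our main contribution is a sharp answer. Let $\kappa=\min\{1,H\ell_\Pi/M\}$, so that $H\kappa$ is the rate of BC for a deterministic expert. For such experts and $\ell_\Pi\le\ell_{\mathbb T}$, we prove that the minimax suboptimality is of order

$$\min\left\{H\kappa,\;\;H\sqrt{\frac{\ell_\Pi}{M}}+H^{3/2}\sqrt{\frac{C_*(\ell_\Pi+\kappa\,\ell_{\mathbb T})}{N}}\right\}.\tag{2}$$

Compared with (1), the model class leaves the expert term, a factor $\sqrt H$ is saved, and $C$ becomes $\sqrt{C_*}$. Beyond the later work as well, *the complexity of the model class is multiplied by the cloning error $\kappa$*. We also find the minimax rate for stochastic experts and obtain a new bound for offline RL.

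## 2 Preliminaries

Consider a discounted Markov Decision Process with finite state and action spaces $\mathcal S,\mathcal A$, a known initial distribution $d_0$, true dynamics $T_t$, unknown reward $r\in[0,1]$ and discount $\gamma\in(0,1)$. No bound will depend on $|\mathcal S|$ or $|\mathcal A|$. Put $H=1/(1-\gamma)$ and write $x=(s,a)$. The classes $\Pi$ and $\mathbb T$ are finite and contain the expert $\pi^*$ and $T_t$, respectively.

Let $d^\pi_T$ and $p^\pi_T$ be the normalized discounted state and state-action distributions of $\pi$ in $T$. Put $J^\pi_T(f)=\mathbb E_{p^\pi_T}[f]$, so that $V^\pi=HJ^\pi_{T_t}(r)$. Our guarantees hold for all rewards at once, so we bound

$$\mathrm{Gap}(\pi):=\sup_{r:\mathcal S\times\mathcal A\to[0,1]}\big(V^{\pi^*}-V^\pi\big)=H\cdot\mathrm{TV}\big(p^{\pi^*}_{T_t},p^\pi_{T_t}\big).$$

Let $\mathbb P^\pi_T$ be the law of a trajectory that is stopped with probability $1-\gamma$ after each action. Its last state-action pair has law $p^\pi_T$.

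The Hellinger distance is given by $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ and satisfies $\mathrm{TV}\le h$. For kernels, $h(T,T')$ denotes the function $x\mapsto h(T(\cdot|x),T'(\cdot|x))$, and likewise for policies. We write $P\varphi$ for the mean of $\varphi$ under $P$, and $\mathrm{osc}\,\varphi=\max\varphi-\min\varphi$. The symbol $\lesssim$ hides universal constants only.

**Data Assumption.** The learner has $M$ i.i.d. pairs $x_i^*\sim p^{\pi^*}_{T_t}$. Independently, it has $N\ge2$ i.i.d. transitions $(x,s')$ with $x\sim\mu$ and $s'\sim T_t(\cdot|x)$. The distribution $\mu$ is unknown. The upper bounds allow any $\mu$, and in the lower bounds $\mu=p^{\pi^\mu}_{T_t}$ for a behavior policy $\pi^\mu$, as in [1]. The coverage of the expert is $C_*=\max_xp^{\pi^*}_{T_t}(x)/\mu(x)$, with $0/0=0$.

For $\delta\in(0,1)$, let $\ell_\Pi=\ln(8|\Pi|/\delta)$ and $\ell_{\mathbb T}=\ln(8|\mathbb T|/\delta)$. Define

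$$\kappa=\min\Big\{1,\frac{H\ell_\Pi}{M}\Big\},\qquad \eta=\frac{HC_*\ell_{\mathbb T}}{N},\qquad \epsilon_0=\sqrt{\frac{\ell_\Pi}{M}}+\sqrt{\frac{HC_*\min\{\ell_\Pi,\ell_{\mathbb T}\}}{N}},$$

and the two rates

$$R_{\rm det}=\min\big\{\kappa,\ \epsilon_0+\sqrt{\kappa\eta}\big\},\qquad R_{\rm gen}=\min\big\{\sqrt\kappa,\ \epsilon_0+\sqrt{\kappa\eta}+\eta\big\}.\tag{3}$$

## 3 Existing Algorithms

**BC.** Instead of one cloned policy, we keep all policies whose likelihood is nearly maximal:

$$\hat\Pi=\Big\{\pi\in\Pi:\ \prod_i\pi(a_i^*|s_i^*)\ge e^{-\ell_\Pi}\max_{\pi'\in\Pi}\prod_i\pi'(a_i^*|s_i^*)\Big\}.$$

The following is the counterpart, for independent pairs, of the log-loss analysis of Foster, Block and Misra [3].

**Lemma 1:** *With probability at least $1-\delta/4$, we have $\pi^*\in\hat\Pi$, and every $\pi\in\hat\Pi$ satisfies*

$$h\big(\mathbb P^\pi_{T_t},\mathbb P^{\pi^*}_{T_t}\big)\le5\sqrt\kappa,\qquad \mathrm{Gap}(\pi)\le5H\sqrt\kappa .$$

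*If $\pi^*$ is deterministic, then also $\mathrm{Gap}(\pi)\le3H\kappa$.*

The proof is in the Appendix.

**Adversarial Imitation in a Learned Model.** Let $T_l$ be a learned model and let $\epsilon_T=\mathbb E_\mu\|T_t-T_l\|_1$. Let $C=\max_{\pi\in\Pi,x}p^\pi_{T_l}(x)/\mu(x)$. Let $F_0$ contain the total variation witnesses between the distributions $p^\pi_T$, for $\pi\in\Pi$ and $T\in\mathbb T$.

**Theorem 2 (Park and Yang [1, Theorem 3]):** *Let $\hat\pi$ minimize $\max_{f\in F_0}\{\frac1M\sum_if(x_i^*)-J^\pi_{T_l}(f)\}$ over $\Pi$. With probability at least $1-\delta$,*

$$V^{\pi^*}-V^{\hat\pi}\lesssim H\sqrt{\ln(|F_0|/\delta)/M}+H^2C\epsilon_T .$$

Maximum likelihood gives $\epsilon_T\lesssim\sqrt{\ell_{\mathbb T}/N}$, and hence (1). The model class enters twice. The discriminators range over all models, and their expectations under each policy are computed in $T_l$. The next section addresses both sources of error.

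## 4 Debiased Model-based Offline Imitation Learning

Split the behavior data into two parts of size $n=\lfloor N/2\rfloor$. On the first part, let $T_l$ be a maximum likelihood model, and let $\hat{\mathbb T}$ contain the models whose likelihood is at least $e^{-\ell_{\mathbb T}}$ times that of $T_l$. Define the uncertainty of a policy by

$$U(\pi)=\max_{T\in\hat{\mathbb T}}h\big(\mathbb P^\pi_T,\mathbb P^\pi_{T_l}\big).$$

### 4.1 Algorithm 1

Algorithm 1 estimates $J^\pi_{T_t}(f)$ and certifies the accuracy of its estimate. Let $F$ be a finite class of $[0,1]$-valued functions, which may depend on the first part of the behavior data only. Put $\ell=\ln(16|\Pi||F|/\delta)$.

Write $(x_i,s_i')_{i\le n}$ for the second part, and $T_{x_i}=T(\cdot|x_i)$. For functions $\phi_1,\dots,\phi_n:\mathcal S\to\mathbb R$, define

$$W_{\pi,f}(\phi)=\max_{T\in\hat{\mathbb T}}\left\{\Big|J^\pi_T(f)-\frac1n\sum_iT_{x_i}\phi_i\Big|+\frac1n\sqrt{2\ell\sum_i\mathrm{Var}_{T_{x_i}}\phi_i}\right\}+\frac\ell n\max_i\mathrm{osc}\,\phi_i .\tag{4}$$

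For each $(\pi,f)\in\Pi\times F$, Algorithm 1 selects a minimizer $\phi$, without looking at the $s_i'$, and returns

$$\hat J(\pi,f)=\frac1n\sum_i\phi_i(s_i'),\qquad b(\pi,f)=W_{\pi,f}(\phi).$$

A minimizer exists because $W_{\pi,f}$ is continuous, and is coercive modulo adding constants with sum zero to the $\phi_i$. Choosing an estimator by its worst-case bias and variance is the principle of minimax linear estimation [6, 7]. Here the target is a nonlinear function of $T$.

**Theorem 3:** *With probability at least $1-\delta/2$, we have $T_t\in\hat{\mathbb T}$ and*

$$|\hat J(\pi,f)-J^\pi_{T_t}(f)|\le b(\pi,f)\quad\text{for all }\pi\in\Pi,\ f\in F,$$

$$U(\pi^*)\lesssim\sqrt\eta,\qquad \max_{f\in F}b(\pi^*,f)\lesssim\sqrt{\frac{HC_*\min\{\ell,\ell_{\mathbb T}\}}{N}}+\eta .$$

The proof is in the Appendix. Evaluating the expert in $T_l$ guarantees error $\sqrt\eta$, whereas here a large model class costs only $\eta$. The main tool is a second-order simulation lemma, Lemma 8(c). It bounds the error of linearizing $T\mapsto J^\pi_T(f)$ by the squared Hellinger error of the model times a single factor of $H$.

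### 4.2 Algorithm 2

Algorithm 2 builds its discriminators, the Scheffé sets of [13], in the learned model alone:

$$F=\big\{\mathbf 1[p^\pi_{T_l}>p^{\pi'}_{T_l}]:\pi,\pi'\in\Pi\big\}.$$

Thus $|F|\le|\Pi|^2$ and $\ell\le3\ell_\Pi$. These functions need not be the best discriminators for the true dynamics. Among policies in $\hat\Pi$, the resulting loss is controlled by

$$\mathrm{pen}(\pi)=5\sqrt\kappa\,U(\pi)+U(\pi)^2 .$$

The algorithm runs Algorithm 1 with this $F$ and forms

$$\mathrm{loss}(\pi)=\max_{f\in F}\Big\{\frac1M\sum_{i=1}^Mf(x_i^*)-\hat J(\pi,f)+b(\pi,f)\Big\}+2\,\mathrm{pen}(\pi).$$

**Theorem 4:** *Let $\hat\pi$ minimize $\mathrm{loss}(\pi)$ over $\hat\Pi$. With probability at least $1-\delta$,*

$$\mathrm{Gap}(\hat\pi)\lesssim H\,R_{\rm gen}.$$

*If $\pi^*$ is deterministic, then on the same event*

$$\mathrm{Gap}(\hat\pi)\lesssim H\,R_{\rm det}.$$

The proof is in the Appendix. The algorithm does not use $\mu$, $C_*$ or a class of density ratios, and it need not know whether the expert is deterministic.

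The proof also allows $C_*$ to be replaced by

$$\hat C=\min_{T\in\hat{\mathbb T}}\max_x\frac{p^{\pi^*}_T(x)}{\mu(x)} .$$

On the event of the theorem, $\hat C\le\min\{C_*,C\}$, where $C$ is the coefficient of Theorem 2 for the model $T_l$. So the result also holds under the coverage assumption of [1].

### 4.3 The $\kappa$ term and its consequences

The quantities $\sqrt\kappa$ and $\sqrt\eta$ are the trajectory-level Hellinger rates for cloning and for model fitting. Since $\kappa\le1$, Theorem 4 always gives

$$\mathrm{Gap}(\hat\pi)\lesssim H\sqrt{\ell_\Pi/M}+H\sqrt\eta .\tag{5}$$

This already improves (1), and its model term matches the worst case of the known-reward bound in [4]. The full theorem is stronger because $\sqrt\eta$ is multiplied by $\sqrt\kappa$.

For a gap of order $H\epsilon$ from $M\asymp\ell_\Pi/\epsilon^2$ expert samples, (5) asks for $N\asymp HC_*\ell_{\mathbb T}/\epsilon^2$. By Theorem 4 it is enough to have

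$$N\asymp HC_*\Big(\frac{\ell_\Pi}{\epsilon^2}+\ell_{\mathbb T}\min\Big\{H,\frac1{\epsilon^2}\Big\}+\frac{\ell_{\mathbb T}}{\epsilon}\Big),$$

and the last term can be dropped for a deterministic expert.

For example, take a deterministic expert, $\ell_\Pi\asymp1$ and $M\asymp H^{3/2}$. BC guarantees a gap of order $H^{1/2}$. The table shows the behavior data that each bound needs to bring its model terms down to $H^{1/4}$.

| Bound | Behavior samples |
|---|---|
| Park and Yang, (1) | $C^2H^{7/2}\ell_{\mathbb T}$ |
| Additive bound (5) | $C_*H^{5/2}\ell_{\mathbb T}$ |
| Theorem 4 | $C_*(H^{5/2}+H^2\ell_{\mathbb T})$ |

## 5 Lower Bounds

Could a different algorithm do better? In the next statement, $\ell_\Pi$, $\ell_{\mathbb T}$ and $C_*$ are prescribed numbers, and the rates are computed from them by (3).

**Theorem 5:** *There is a universal $c>0$ with the following property. Let $\gamma\ge1/2$ and $C_*\ge24$, and let $M,N\ge1$ and $1\le\ell_\Pi\le\ell_{\mathbb T}$ be integers. For each claim below there is a family of instances with common classes satisfying $|\Pi|\le2^{\ell_\Pi}$ and $|\mathbb T|\le2^{\ell_{\mathbb T}}$. In every instance, $\mu=p^{\pi^\mu}_{T_t}$ and $p^\pi_T\le C_*\mu$ for all $\pi\in\Pi$ and $T\in\mathbb T$.*

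*(i) Every learner has an instance, with a fixed reward for which the expert is deterministic and optimal, on which*

$$\Pr\big[V^{\pi^*}-V^{\hat\pi}\ge cHR_{\rm det}\big]\ge1/4 .$$

*This holds even if the learner is given $\pi^\mu$ and $\mu$.*

*(ii) If stochastic experts are allowed, every learner has an instance on which*

$$\Pr\big[\mathrm{Gap}(\hat\pi)\ge cHR_{\rm gen}\big]\ge1/4 .$$

*The learner may be randomized and may output a policy outside $\Pi$.*

The proof is in the Appendix. For any fixed $\delta<1/4$, Theorems 4 and 5 match with no logarithmic gap. They also show that covering all of $\Pi$ gives no better worst-case rate than covering the expert.

In particular, the two theorems identify when non-expert data help. For deterministic experts, in the range of Theorem 5, the minimax rate is of smaller order than the BC rate exactly when

$$\ell_\Pi\ll M\ll H^2\ell_\Pi\qquad\text{and}\qquad N\gg HC_*\Big(\frac{\ell_\Pi}{\kappa^2}+\frac{\ell_{\mathbb T}}{\kappa}\Big).$$

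## 6 Related Works

The closest works are [1], whose setting we use, and MILO [2]. MILO assumes a realizable cost class and a pointwise bound $\sigma$ on the model error, and its model term is of order $H^2$ times the expert's mean of $\min\{\sigma,1\}$. It introduced pessimism and expert-only coverage to this problem. Both papers combine distribution matching with a cloning loss or constraint, but their guarantees do not improve as a result. In Theorem 4 the cloning constraint is what produces the factor $\kappa$.

Compounding errors were formalized in [10]. Minimax theory for IL was developed in [11, 23], and [3] gave a sharp analysis of BC with general classes. These works observe whole expert trajectories, which is a different sampling model from ours. Supplementary data are used for reweighted cloning in [15]. Online model-based adversarial IL is analysed in [14], where the complexity of the model class multiplies the leading term of the interaction cost. The role of expert queries under value realizability is studied in [16].

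Likelihood-based model sets with partial coverage come from offline RL [5]. The analysis in [4] removes the extra horizon factor and also adapts to the variance of the return, which we do not attempt. Algorithm 1 follows minimax linear estimation [6, 7], including the device of analysing the optimizer through ideal weights that are never estimated. Our ideal correction is the doubly robust one of [8], and balancing weights for policy evaluation appear in [9].

The lower bound uses Assouad's method and the usual $\chi^2$ bound for mixtures [21]. Its rarely observed decision states follow [11]. In Case 4, the behavior policy and the outcomes share a hidden pattern, an idea from [20].

## 7 Conclusion

Demonstrations reduce how accurately an imitator needs to know the dynamics. Combining a cloning constraint with debiased evaluation turns the two errors into a product, and the resulting rates are minimax optimal.

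The results have limitations. They assume finite realizable classes and independent samples, and the algorithms enumerate those classes, so we make no claim of computational efficiency. Optimality is proved for $\ell_\Pi\le\ell_{\mathbb T}$, $\gamma\ge1/2$ and $C_*\ge24$. For stochastic experts, the lower bound concerns the worst reward for the returned policy and an unknown behavior policy.

## Appendix A: Proofs

The auxiliary Lemmas 6–9 are proved after the theorems and do not depend on them. We use Bernstein's inequality in the following form. If $Z_1,\dots,Z_n$ are independent and $|Z_i-\mathbb EZ_i|\le B$, then with probability at least $1-2e^{-L}$,

$$\Big|\frac1n\sum_i(Z_i-\mathbb EZ_i)\Big|\le\frac1n\sqrt{2L\sum_i\mathrm{Var}Z_i}+\frac{BL}n .\tag{6}$$

**Proof of Lemma 1:** By Lemma 6, with probability at least $1-\delta/4$, we have $\pi^*\in\hat\Pi$ and

$$\mathbb E_{d^{\pi^*}_{T_t}}h^2(\pi^*,\pi)\le3\ell_\Pi/M\quad\text{for all }\pi\in\hat\Pi .$$

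Lemma 8(a) bounds the squared Hellinger distance of the trajectory laws by $\min\{2,24H\ell_\Pi/M\}\le25\kappa$. Passing to the last state-action pair bounds the gap.

For a deterministic expert, couple the two stopped trajectories until their actions differ. The probability that this happens is at most $H\,\mathbb E_{d^{\pi^*}_{T_t}}[1-q(s)]$, where $q(s)=\pi(\pi^*(s)|s)$. Since $1-q\le2(1-\sqrt q)=h^2(\pi^*,\pi)$, this probability is at most $3\kappa$. ∎

**Proof of Theorem 3:** By Lemma 6 and the triangle inequality, with probability at least $1-\delta/4$,

$$T_t\in\hat{\mathbb T},\qquad\mathbb E_\mu h^2(T,T')\le12\ell_{\mathbb T}/n\quad\text{for all }T,T'\in\hat{\mathbb T}.\tag{7}$$

Condition on a first part of the data for which (7) holds.

*Validity.* Given $x_1,\dots,x_n$, the selected functions $\phi_i$ are fixed and the $s_i'$ are independent. Apply (6) to $\phi_i(s_i')$ with $L=\ell$, and take $T=T_t$ in (4). This gives $|\hat J(\pi,f)-J^\pi_{T_t}(f)|\le b(\pi,f)$ for all $(\pi,f)$, except with probability $2|\Pi||F|e^{-\ell}=\delta/8$.

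*Uncertainty of the expert.* Let $T_0\in\hat{\mathbb T}$ attain $\hat C$, which is at most $C_*$. We may assume $\hat C<\infty$. Put

$$p_0=p^{\pi^*}_{T_0},\qquad w=p_0/\mu\le\hat C,\qquad\hat\eta=H\hat C\ell_{\mathbb T}/n\lesssim\eta .$$

By (7),

$$H\,\mathbb E_{p_0}h^2(T_0,T)\le12\hat\eta\quad\text{for all }T\in\hat{\mathbb T}.\tag{8}$$

Lemma 8(a) and the triangle inequality through $T_0$ give $U(\pi^*)\le2\sqrt{96\hat\eta}$.

*Width for the expert.* The constant choice $\phi_i\equiv J^{\pi^*}_{T_l}(f)$ shows that $b(\pi^*,f)\le U(\pi^*)$. This proves the claim when $\ell\ge\ell_{\mathbb T}$.

Suppose now that $\ell<\ell_{\mathbb T}$. Fix $f$, and let $v(s)\in[0,1]$ be the value of $J^{\pi^*}_{T_0}(f)$ when the initial state is $s$. Since $b$ is a minimum, it suffices to bound (4) at

$$\phi_i(s')=J^{\pi^*}_{T_0}(f)+\gamma Hw(x_i)\big(v(s')-(T_0v)(x_i)\big).$$

For $T\in\hat{\mathbb T}$, define

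$$Z(x)=w(x)\,((T-T_0)v)(x),\qquad Z'(x)=w(x)^2\,\mathrm{Var}_{T(\cdot|x)}v .$$

We have $|Z|\le\hat C$. Since $|(T-T_0)v|\le h(T,T_0)$, we also have $\mathbb E_\mu Z^2\le12\hat C^2\ell_{\mathbb T}/n$. Moreover $0\le Z'\le\hat C^2$, so $\mathrm{Var}_\mu Z'\le\hat C^2\,\mathbb E_\mu Z'$.

Apply (6) to both functions with $L=\ell+\ell_{\mathbb T}\le2\ell_{\mathbb T}$. Except with probability $4|F||\mathbb T|e^{-L}\le\delta/8$, for all $f$ and $T$,

$$\Big|\frac1n\sum_iZ(x_i)-\mathbb E_\mu Z\Big|\lesssim\frac{\hat C\ell_{\mathbb T}}n,\qquad\frac1n\sum_iZ'(x_i)\lesssim\mathbb E_\mu Z'+\frac{\hat C^2\ell_{\mathbb T}}n .\tag{9}$$

We now bound the three terms of (4). Since $\mathbb E_\mu Z=\mathbb E_{p_0}(T-T_0)v$, the bias term is at most

$$\big|J^{\pi^*}_T(f)-J^{\pi^*}_{T_0}(f)-\gamma H\,\mathbb E_{p_0}(T-T_0)v\big|+\gamma H\Big|\frac1n\sum_iZ(x_i)-\mathbb E_\mu Z\Big|\lesssim\hat\eta,$$

by Lemma 8(c), (8) and (9).

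For the variance term, Lemma 7, Lemma 8(b) and (8) give

$$\gamma^2H^2\,\mathbb E_\mu Z'\le2\gamma H^2\hat C\,\mathbb E_{p_0}\big[\mathrm{Var}_{T_0}v+h^2(T_0,T)\big]\le2H\hat C(1+12\hat\eta).$$

By (9), $\frac1n\sum_i\mathrm{Var}_{T_{x_i}}\phi_i\lesssim H\hat C(1+\hat\eta)$. As $H\hat C\ell/n\le\hat\eta$, the variance term is $\lesssim\sqrt{H\hat C\ell/n}+\hat\eta$.

The oscillation term is at most $H\hat C\ell/n\le\hat\eta$. The three failure probabilities sum to at most $\delta/2$. ∎

**Proof of Theorem 4:** The class $F$ is independent of the expert data. By Hoeffding's inequality, except with probability $\delta/8$,

$$\Big|\frac1M\sum_if(x_i^*)-J^{\pi^*}_{T_t}(f)\Big|\le\epsilon_s:=\sqrt{\frac{\ln(16|F|/\delta)}{2M}}\quad\text{for all }f\in F.\tag{10}$$

Work on this event and those of Lemma 1 and Theorem 3. Together they have probability at least $1-\delta$.

Put $D_T(f)=J^{\pi^*}_T(f)-J^{\hat\pi}_T(f)$ and $\Gamma=\mathrm{pen}(\hat\pi)+\mathrm{pen}(\pi^*)$. Since $\hat\pi\in\hat\Pi$ and $T_t\in\hat{\mathbb T}$, Lemmas 1 and 9 give

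$$|D_{T_t}(f)-D_{T_l}(f)|\le\Gamma\quad\text{for every }f:\mathcal S\times\mathcal A\to[0,1].$$

Among all such functions, $D_{T_l}$ is maximized by $\hat f=\mathbf 1[p^{\pi^*}_{T_l}>p^{\hat\pi}_{T_l}]\in F$. Hence, for every reward $r$,

$$\begin{aligned}
D_{T_t}(r)&\le D_{T_l}(\hat f)+\Gamma\le D_{T_t}(\hat f)+2\Gamma\\
&\le\mathrm{loss}(\hat\pi)+\epsilon_s+2\,\mathrm{pen}(\pi^*)\\
&\le\mathrm{loss}(\pi^*)+\epsilon_s+2\,\mathrm{pen}(\pi^*)\\
&\le2\epsilon_s+2\max_{f\in F}b(\pi^*,f)+4\,\mathrm{pen}(\pi^*).
\end{aligned}$$

The second and fourth lines use (10) and the validity of $b$. The third uses $\pi^*\in\hat\Pi$.

By Theorem 3 and $\ell\le3\ell_\Pi$, the last line is $\lesssim\epsilon_0+\sqrt{\kappa\eta}+\eta$. Lemma 1 supplies the other term in the minimum defining $R_{\rm gen}$.

If the expert is deterministic, Lemma 1 gives $\mathrm{Gap}(\hat\pi)\le3H\kappa$. When $\eta\le\kappa$, the term $\eta$ is at most $\sqrt{\kappa\eta}$. When $\eta>\kappa$, we have $R_{\rm det}=\kappa$. In both cases the claim follows. ∎

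**Proof of Theorem 5:** We build $k=\ell_\Pi$ blocks, each of which hides one bit of the expert's policy. There are four ways to hide the bit, one for each error term.

*Step 1: the instances.* Let $m=\max\{1,\lfloor\ell_{\mathbb T}/k\rfloor-1\}$, so that $mk\ge\ell_{\mathbb T}/3$. Let $\Omega=\{\pm1\}^m$, and let $\Xi$ be the set of products of nonempty sets of coordinates. These $K=2^m-1$ functions take values $\pm1$, and under the uniform distribution they have mean zero and are orthonormal. Fix $\xi_0\in\Xi$.

Block $j\in\{1,\dots,k\}$ has parameter $(\theta_j,\xi_j)\in\{\pm1\}\times\Xi$. It has start states $u_j$ and $z_{j,\omega}$, and absorbing states $e_{j,\omega}$, for $\omega\in\Omega$. There is also one absorbing sink. For numbers $\rho,\rho'\le1/2$, the initial distribution gives mass $\rho/k$ to each $u_j$, mass $2^{-m}\rho'/k$ to each $z_{j,\omega}$, and the rest to the sink.

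The transitions in block $j$ are specified by a function $\psi_j\in\Xi$ and numbers $|g(s,a)|\le1/4$. At a start state $s$ there are five actions.

- A *real* action $a\in\{\pm1\}$ leads to $e_{j,\omega'}$ with probability $2^{-m}(1+g(s,a)\psi_j(\omega'))$.
- Its *mirror* $\bar a$ leads to $e_{j,\omega'}$ with probability $2^{-m-1}(1-g(s,a)\psi_j(\omega'))$, and to the sink with probability $1/2$.
- The action *quit* leads to the sink.

At $u_j$, the expert plays the real action $a$ with probability $(1+a\alpha\theta_j)/2$. Elsewhere it plays $+1$. We use two settings:

$$\text{deterministic: }\alpha=1,\ \rho=\frac\kappa{288};\qquad\quad\text{stochastic: }\alpha=\frac{\sqrt\kappa}{12},\ \rho=\frac12 .$$

In both, $2\rho\alpha^2=\kappa/144$.

At a start state $s$, the behavior policy plays each real action with probability $\beta(s)/C_*$ and each mirror with probability $2\beta(s)/C_*$, and quits otherwise. At absorbing states it plays $+1$.

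Let $0<\lambda\le1/8$ and $\epsilon=\rho\alpha\lambda$. The four cases are given in the table, whose last column is used in Step 3.

| Case | $\rho'$ | $\psi_j$ | $g(u_j,a)$ | $g(z_{j,\omega},a)$ | Threshold $t$ |
|---|---|---|---|---|---|
| 1 | $1/2$ | $\xi_0$ | $\lambda a$ | $0$ | $\sqrt{k/M}$ |
| 2 | $1/2$ | $\xi_0$ | $\lambda a$ | $-2\epsilon\theta_j$ | $\sqrt{HC_*k/N}$ |
| 3 | $1/2$ | $\xi_j$ | $\lambda(a-\theta_j)$ | $0$ | $\sqrt{\kappa\eta}$ |
| 4 | $12\epsilon$ | $\xi_0$ | $\lambda a$ | $\dfrac{\theta_j\xi_j(\omega)}{4(2+\xi_j(\omega))}$ | $\eta$ |

We set $\beta=2$, except that $\beta(z_{j,\omega})=2+\xi_j(\omega)$ in Case 4. Case 3 is used only in the deterministic setting, and Case 4 only in the stochastic setting. In all cases $|g|\le1/4$, $\rho'\le1/2$ and $6\beta\le C_*$.

Let $\Pi$ and $\mathbb T$ consist of the resulting experts and models. Then $|\Pi|=2^k$ and $|\mathbb T|\le(2K)^k\le2^{\ell_{\mathbb T}}$.

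The mirrors cancel $g$ in the behavior distribution, and $\beta$ averages to $2$ over $\omega$. So each $e_{j,\omega'}$ has behavior mass

$$8\gamma(\rho+\rho')2^{-m}/(C_*k),$$

regardless of the block parameters. The behavior mass of the sink is then also independent of them.

For any $\pi\in\Pi$ and $T\in\mathbb T$, the mass of $e_{j,\omega'}$ is at most $\frac54\gamma(\rho+\rho')2^{-m}/k$, and the mass of the sink is at most its behavior mass. At start states, each real action has behavior probability at least $1/C_*$. Thus $p^\pi_T\le C_*\mu$. In Cases 1–3, both $\pi^\mu$ and $\mu$ are the same throughout the family.

*Step 2: reduction to guessing $\theta$.* For $\zeta\in\{\pm1\}^k$, give reward $(1+\zeta_j\psi_j(\omega))/2$ at $e_{j,\omega}$ and zero elsewhere. A real action has value $\gamma H(1+\zeta_jg)/2\ge\frac38\gamma H$. A mirror has value at most $\frac5{16}\gamma H$, and quitting has value zero.

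Replacing the learner's non-real actions by $+1$ can therefore only increase its value. Let $\hat\alpha_j\in[-1,1]$ be its mean action at $u_j$ after this replacement. The two real actions are equivalent at the $z$ states, so

$$V^{\pi^*}-V^{\hat\pi}\ge\frac{\gamma H\rho\lambda}{2k}\sum_j\zeta_j(\alpha\theta_j-\hat\alpha_j).\tag{11}$$

In the deterministic setting, take $\zeta=\theta$. This reward is fixed by the instance. Every summand is nonnegative for every policy, so the expert is optimal. In the stochastic setting, take $\zeta_j=\mathrm{sign}(\alpha\theta_j-\hat\alpha_j)$, as the supremum in $\mathrm{Gap}$ permits. We use $\mathrm{sign}(0)=1$.

In either setting, let $\mathrm{err}$ be the fraction of blocks with $\mathrm{sign}(\hat\alpha_j)\ne\theta_j$. The right side of (11) is at least $H\epsilon\cdot\mathrm{err}/4$.

*Step 3: the bits are hidden.* Draw all block parameters independently and uniformly, and fix those outside block $j$. We claim that, for a small universal $c_0$, if $\epsilon\le c_0t$ then the data laws given $\theta_j=1$ and $\theta_j=-1$ have total variation distance at most $1/4$.

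Consider first one expert sample. In Case 1, the mass of $e_{j,\omega}$ is

$$\gamma2^{-m}\big(\rho+\rho'+\epsilon\theta_j\xi_0(\omega)\big)/k .$$

In the other cases it is $\gamma2^{-m}(\rho+\rho')/k$. Indeed, in Case 3 the expert's action has $g=0$. In Cases 2 and 4 the $z$ states contribute $-\epsilon\theta_j$, which cancels the contribution of $u_j$. For Case 4, note that $g(z_{j,\omega},a)$ has mean $-\theta_j/12$.

The expert law thus never depends on $\xi_j$. Between the two values of $\theta_j$, its squared Hellinger distance is at most

$$\frac{2\rho\alpha^2}{Hk}+\frac{4\epsilon^2}{k}\mathbf 1[\text{Case 1}].$$

The first term comes from $u_j$, using $1-\sqrt{1-\alpha^2}\le\alpha^2$. The second comes from the absorbing states, using $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)$. If $c_0\le1/24$, each term is at most $1/(144M)$. Squared Hellinger distance is subadditive over independent samples, so the two expert datasets are within $\sqrt2/12<1/8$ in total variation.

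Now consider one behavior sample. In Case 1 its law does not depend on the parameters. In the other cases, define a reference law $Q_0$ by setting $g=0$ and $\beta=2$ at the states $z_{j,\omega}$, and in Case 3 also setting $g=0$ at $u_j$. This law does not depend on $(\theta_j,\xi_j)$.

Write the likelihood ratio to $Q_0$ as $1+Y$, and put $q=\mathbb E_{Q_0}Y^2$. By Step 1, $Y$ vanishes on samples that do not begin at an altered state. Let $\iota=1$ for a real action and $\iota=-1$ for a mirror.

- **Case 2.** On transitions from $z_{j,\omega}$ to $e_{j,\omega'}$, we have $Y=-2\epsilon\theta_j\iota\,\xi_0(\omega')$. Otherwise $Y=0$. These transitions have mass $4/(HC_*k)$, so $q=16\epsilon^2/(HC_*k)$.

- **Case 3.** On transitions from $u_j$ to $e_{j,\omega'}$ under $a$ or $\bar a$, we have $Y=\iota\lambda(a-\theta_j)\xi_j(\omega')$. Otherwise $Y=0$. The transitions with $a=-\theta_j$ have mass $4\rho/(HC_*k)$, so $q=16\epsilon^2/(\rho HC_*k)$.

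- **Case 4.** At $z_{j,\omega}$ we have $Y=\xi_j(\omega)y$. Here $y=\frac12+\frac18\iota\theta_j\xi_0(\omega')$ on transitions to $e_{j,\omega'}$, $y=\frac12$ on mirror transitions to the sink, and $y=-6/(C_*-12)$ on quitting. The conditional second moment of $y$ is at most $\frac{12}{C_*}(\frac58)^2+\frac{36}{C_*(C_*-12)}\le\frac8{C_*}$. So $q\le96\epsilon/(HC_*k)$.

In Cases 3 and 4, the argument of $\xi_j$ is uniform under $Q_0$ and independent of the other factor. For fixed $\theta_j$, we therefore have $\mathbb E_{Q_0}[Y_\xi Y_{\xi'}]=q\,\mathbf 1[\xi=\xi']$. The law of $N$ samples, averaged over $\xi_j$, has $\chi^2$ divergence from $Q_0^{\otimes N}$ equal to

$$\frac1{K^2}\sum_{\xi,\xi'}\big(1+\mathbb E_{Q_0}[Y_\xi Y_{\xi'}]\big)^N-1=\frac{(1+q)^N-1}{2^m-1}.$$

Since $mk\ge\ell_{\mathbb T}/3$, a small enough $c_0$ ensures $Nq\le m\ln2/64$. By convexity, $2^{m/64}-1\le(2^m-1)/64$, so the divergence is at most $1/64$. In Case 2 the divergence is $(1+q)^N-1$. A small $c_0$ ensures $Nq\le\ln2/64$, which gives the same bound.

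Using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ for each value of $\theta_j$, the two behavior datasets are within $1/8$ in total variation. Given $\theta_j$, the expert and behavior datasets remain independent after averaging over $\xi_j$, because the expert law does not depend on $\xi_j$. This proves the claim.

*Step 4: conclusion.* Each bit is guessed wrongly with probability at least $3/8$. Hence $\mathbb E[\mathrm{err}]\ge3/8$, and so $\Pr[\mathrm{err}\ge1/8]\ge1/4$. The latter also holds for some fixed instance. On that instance, the loss is at least $H\epsilon/32$ with probability at least $1/4$, where we may take

$$\epsilon=\min\{\rho\alpha/8,\ c_0t\}.$$

In the deterministic setting $\rho\alpha=\kappa/288$. The best of Cases 1–3 gives $\epsilon\gtrsim R_{\rm det}$, which proves (i).

In the stochastic setting $\rho\alpha=\sqrt\kappa/24$. The best of Cases 1, 2 and 4 gives $\epsilon\gtrsim\min\{\sqrt\kappa,\epsilon_0+\eta\}$. If $\eta\ge\kappa$, the remaining term $\sqrt{\kappa\eta}$ is at most $\eta$. If $\eta<\kappa$, then $\sqrt{\kappa\eta}<\kappa$, and the deterministic Case 3 gives $\epsilon\gtrsim\sqrt{\kappa\eta}$. Choosing the hardest of these families proves (ii). ∎

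**Lemma 6 (Likelihood sets; standard):** *Let a finite class $\mathcal G$ of conditional distributions contain the truth $g^*$. Take $n$ i.i.d. samples with covariate law $\nu$, and keep every $g$ whose likelihood is at least $e^{-L}$ times the maximum. With probability at least $1-2|\mathcal G|e^{-L}$, the truth is kept, and every kept $g$ satisfies $\mathbb E_\nu h^2(g,g^*)\le3L/n$.*

*Proof.* Let $R_g$ be the likelihood ratio of $g$ to $g^*$, and let $a_g=\mathbb E_\nu h^2(g,g^*)$. Then $\mathbb ER_g\le1$ and $\mathbb E\sqrt{R_g}=(1-a_g/2)^n\le e^{-na_g/2}$. By Markov's inequality, with the stated probability, all $g$ satisfy $R_g\le e^L$ and $\sqrt{R_g}\le e^{L-na_g/2}$. The first bound shows that $g^*$ is kept. A kept $g$ has $\sqrt{R_g}\ge e^{-L/2}$, so the second gives $na_g\le3L$. ∎

**Lemma 7 (Change of measure; compare [3, 4]):** *If $\mathrm{osc}\,\varphi\le B$ and $h=h(P,Q)$, then*

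$$|Q\varphi-P\varphi|\le2h\sqrt{\mathrm{Var}_P\varphi}+Bh^2,\qquad\mathrm{Var}_Q\varphi\le2\,\mathrm{Var}_P\varphi+2B^2h^2 .$$

*Proof.* For the first bound, sum the identity $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ against $\varphi-P\varphi$ and use Cauchy–Schwarz. For the second, sum $Q\le2P+2(\sqrt Q-\sqrt P)^2$ against $(\varphi-P\varphi)^2$. ∎

**Lemma 8 (Error propagation to first and second order):** *Let $f:\mathcal S\times\mathcal A\to[0,1]$, and let $v(s)$ be the value of $J^\pi_T(f)$ when the initial state is $s$. For any $\pi'$ and $T'$:*

*(a)* $\;h^2(\mathbb P^\pi_T,\mathbb P^{\pi'}_{T'})\le8H\big(\mathbb E_{d^\pi_T}h^2(\pi,\pi')+\mathbb E_{p^\pi_T}h^2(T,T')\big)$.

*(b)* $\;\gamma H\,\mathbb E_{p^\pi_T}\mathrm{Var}_Tv\le1$.

*(c)* $\;\big|J^\pi_{T'}(f)-J^\pi_T(f)-\gamma H\,\mathbb E_{p^\pi_T}(T'-T)v\big|\le45H\,\mathbb E_{p^\pi_T}h^2(T,T')$.

Part (a) is a form of Hellinger subadditivity [17, 18], and (b) is the total variance bound [22]. We prove them along with (c).

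*Proof.* Form a Markov chain that moves from $s$ to $x=(s,a)$ with probability $\pi(a|s)$. From $x$, it moves to $s'$ with probability $\gamma T(s'|x)$, and to a terminal copy of $x$ with probability $1-\gamma$. Call its kernel $P$, and let $Q$ be the kernel for $(\pi',T')$. Both chains start from $d_0$, and their path laws are $\mathbb P^\pi_T$ and $\mathbb P^{\pi'}_{T'}$.

Let $\tau$ be the termination time, and put $\langle\varphi\rangle=\mathbb E_P\sum_{i<\tau}\varphi(X_i)$. The expected numbers of visits to $s$ and $x$ are $Hd^\pi_T(s)$ and $Hp^\pi_T(x)$, so all such sums are finite. With $h=h(P,Q)$,

$$\Lambda:=\langle h^2\rangle=H\,\mathbb E_{d^\pi_T}h^2(\pi,\pi')+\gamma H\,\mathbb E_{p^\pi_T}h^2(T,T').$$

Telescoping gives

$$\langle P\varphi-\varphi\rangle=\mathbb E_P\varphi(X_\tau)-\mathbb E\varphi(X_0).\tag{12}$$

In particular, $\langle P\varphi\rangle\le\langle\varphi\rangle$ whenever $\varphi\ge0$ vanishes at terminal states. Write $\sigma_\varphi^2=P(\varphi^2)-(P\varphi)^2$.

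*(a)* Let $u(y)\in[0,1]$ be half the squared Hellinger distance between the two path laws started at $y$. It vanishes at terminal states. Splitting off the first step gives

$$u(y)=\tfrac12h^2(y)+\sum_{y'}\sqrt{P(y'|y)Q(y'|y)}\,u(y').$$

The sum equals $(1-h^2/2)Pu+\sum\sqrt P(\sqrt Q-\sqrt P)(u-Pu)$. Hence $u\le Pu+h^2/2+h\sigma_u$.

The function $\Psi(t)=t+t^2$ is increasing and $3$-Lipschitz on $[0,1]$, and $\Psi(Pu)=P(\Psi\circ u)-\sigma_u^2$. Therefore

$$\Psi\circ u\le P(\Psi\circ u)-\sigma_u^2+\tfrac32h^2+3h\sigma_u\le P(\Psi\circ u)+4h^2 .$$

By (12), $2\,\mathbb Eu(X_0)\le2\,\mathbb E\Psi(u(X_0))\le8\Lambda$, which proves (a).

*(b)* Extend $v$ to the whole chain as the expected value of $f$ at the terminal state. Then $Pv=v$ at nonterminal states, and (12) applied to $v^2$ gives $\langle\sigma_v^2\rangle\le1$. At a state-action pair, $\sigma_v^2\ge\gamma\,\mathrm{Var}_Tv$. This proves (b).

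*(c)* Take $\pi'=\pi$, and let $v'$ be the analogue of $v$ for $Q$. The difference $\Delta=v'-v$ satisfies $|\Delta|\le1$ and vanishes at terminal states. At nonterminal states, put

$$g=\Delta-P\Delta=(Q-P)v'=(Q-P)v+(Q-P)\Delta .$$

By (12), $J^\pi_{T'}(f)-J^\pi_T(f)=\langle g\rangle$. Also $\langle(Q-P)v\rangle=\gamma H\,\mathbb E_{p^\pi_T}(T'-T)v$. So the remainder in (c) is $\langle(Q-P)\Delta\rangle$.

We bound three quantities in terms of one another:

$$A=\langle\sigma_\Delta^2\rangle,\qquad B=\langle\Delta^2\sigma_v^2\rangle,\qquad G=\langle|\Delta g|\rangle .$$

First, (12) applied to $\Delta^2$ gives

$$A\le\langle\Delta^2-(\Delta-g)^2\rangle\le2G .$$

Second, $\sigma_v^2=P(v^2)-v^2$, so (12) applied to $\Delta^2v^2$ gives $B\le\langle\Delta^2P(v^2)-P(\Delta^2v^2)\rangle$. We have $\Delta(y)^2-\Delta(y')^2\le2\Delta(y)(\Delta(y)-\Delta(y'))$. Multiplying by $v(y')^2$ and averaging over $y'\sim P(\cdot|y)$ yields

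$$\Delta^2P(v^2)-P(\Delta^2v^2)\le2\Delta\big(g\,P(v^2)-\mathrm{Cov}_P(\Delta,v^2)\big)\le2|\Delta g|+4|\Delta|\sigma_\Delta\sigma_v .$$

The last step uses $0\le v\le1$, which implies $\sigma_{v^2}\le2\sigma_v$. Thus $B\le2G+4\sqrt{AB}\le2G+8A+B/2$, and so $B\le36G$.

Third, Lemma 7 gives $|g|\le2h\sigma_{v'}+h^2\le2h(\sigma_v+\sigma_\Delta)+h^2$. By Cauchy–Schwarz,

$$G\le2\sqrt{\Lambda B}+2\sqrt{\Lambda A}+\Lambda\le15\sqrt{\Lambda G}+\Lambda .$$

Hence $G\le227\Lambda$ and $A\le454\Lambda$. A final application of Lemma 7, with $\mathrm{osc}\,\Delta\le2$, gives

$$|\langle(Q-P)\Delta\rangle|\le2\sqrt{\Lambda A}+2\Lambda\le45\Lambda .\qquad∎$$

**Lemma 9 (Changing the policy and the model together):** *Let $h_1=h(\mathbb P^\pi_T,\mathbb P^{\pi'}_T)$ and $h_2=h(\mathbb P^\pi_T,\mathbb P^\pi_{T'})+h(\mathbb P^{\pi'}_T,\mathbb P^{\pi'}_{T'})$. For every $[0,1]$-valued $f$,*

$$\big|J^\pi_T(f)-J^{\pi'}_T(f)-J^\pi_{T'}(f)+J^{\pi'}_{T'}(f)\big|\le h_1h_2+\tfrac12h_2^2 .$$

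*Proof.* The probability of a trajectory is a product of a factor depending only on the policy and a factor depending only on the dynamics. This is the rectangle property used in communication complexity [19]. Write the factors as $A^2,A'^2$ for $\pi,\pi'$ and $B^2,B'^2$ for $T,T'$, with $A,A',B,B'\ge0$.

The signed measure $(A^2-A'^2)(B^2-B'^2)$ has total mass zero. So, by Cauchy–Schwarz, the left side is at most

$$\tfrac12\sum|A^2-A'^2|\,|B^2-B'^2|\le\tfrac12\,\|(A-A')(B+B')\|_2\,\|(A+A')(B-B')\|_2 .$$

By the triangle inequality, the second norm is at most $h_2$. The first is at most $h_1+h(\mathbb P^\pi_{T'},\mathbb P^{\pi'}_{T'})\le2h_1+h_2$. ∎

### A.1 Reward classes and offline RL

If the reward is known to lie in a finite class $\mathcal R$ of $[0,1]$-valued functions, as in [2], that class can serve as the discriminators.

**Corollary 10:** *Run Algorithm 1 with $F=\mathcal R$, and let $\hat\pi$ minimize*

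$$\max_{f\in\mathcal R}\Big\{\frac1M\sum_if(x_i^*)-\hat J(\pi,f)+b(\pi,f)\Big\}$$

*over $\Pi$. With probability at least $1-\delta$,*

$$V^{\pi^*}-V^{\hat\pi}\lesssim H\sqrt{\frac{\ln(2|\mathcal R|/\delta)}M}+H^{3/2}\sqrt{\frac{C_*\min\{\ln(2|\Pi||\mathcal R|/\delta),\ell_{\mathbb T}\}}N}+\frac{H^2C_*\ell_{\mathbb T}}N .$$

*If $\mathcal R=\{r\}$, no expert data are needed, the first term is absent, and $\pi^*$ may be any fixed comparator in $\Pi$.*

*Proof.* Work on the events of Theorem 3 and (10). The objective at $\hat\pi$ is at least $(V^{\pi^*}-V^{\hat\pi})/H-\epsilon_s$. The objective at $\pi^*$ is at most $\epsilon_s+2\max_fb(\pi^*,f)$. Comparing the two and applying Theorem 3 gives the bound.

If $\mathcal R=\{r\}$, then $\hat\pi$ maximizes $\hat J(\pi,r)-b(\pi,r)$, so $V^{\pi^*}-V^{\hat\pi}\le2Hb(\pi^*,r)$. The proof of Theorem 3 applies to any fixed policy in $\Pi$. ∎

Thus in offline RL a large model class costs only a term of order $1/N$, whereas in [4, 5] its complexity multiplies the leading $1/\sqrt N$ term.
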